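# A one pass deterministic algorithm to approximate the centroid by a small subset, and the price of the single pass

Claude

*Autonomous unpublished manuscript*

**Abstract**

We describe a deterministic algorithm that reads points of $\mathbb R^d$ once, without knowing their number, stores $O(1/\varepsilon)$ of them, and spends $O(d)$ amortized time per point. At any moment it can report an unweighted multiset of $O(1/\varepsilon)$ input points whose centroid is a $(1+\varepsilon)$-approximation of the centroid. We also determine what the single pass costs. A random sample of $m$ points has expected squared error $\mathrm{Var}/m$, and two deterministic passes achieve this bound when the length is known. For fixed $m$ and unrestricted dimension, the best deterministic one pass algorithm that stores $K$ points, and reports only stored points, loses a factor $1+\Theta(1/\sqrt K)$ if $m=1$ and $1+\Theta((\log K)/K)$ if $m\ge2$.

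*Keywords:* Computational geometry; Data streams; Derandomization

## 1. Introduction

Let $S$ be a sequence of $n$ points in $\mathbb R^d$, with repetitions allowed. Write
$$c(S)=\frac1n\sum_{x\in S}x,\qquad \mathrm{Var}(S)=\frac1n\sum_{x\in S}\|x-c(S)\|^2 .$$
We say that a multiset $T$ of $m$ points of $S$ has *ratio* $\alpha$ if
$$\|c(T)-c(S)\|^2\le \alpha\,\mathrm{Var}(S)/m .$$
The mean squared distance from $S$ to $c(T)$ is then at most $(1+\alpha/m)\mathrm{Var}(S)$.

Worah and Sen [1] find a multiset of ratio 1 deterministically in $O(nmd)$ time, and observe that their algorithm makes $O(m)$ passes. We ask whether these passes are needed, and exactly what is lost if only one is allowed. Arithmetic on reals has unit cost, and logarithms are to base 2 unless marked.

**Theorem 1.** *For every $K\ge2$ there is a deterministic one pass algorithm that does not know $n$, stores $O(K)$ weighted input points and $O(1)$ other vectors, and takes $O(d)$ amortized time per point. At any time, given $m$, it reports a multiset of $m$ stored points*

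*(a) of ratio $1+O(m/K+1/\sqrt K)$, in time $O((K+m)d)$;*

*(b) if $m\ge 2$, of ratio $1+O((m+\log K)/K)$, in time $O(mKd)$.*

*The implied constants are absolute.*

Part (a), with $m=\lceil2/\varepsilon\rceil$ and $K$ a large multiple of $m$, gives a $(1+\varepsilon)$-approximation in one pass. It uses $O(1/\varepsilon)$ stored points and $O((n+1/\varepsilon)d)$ total time.

For lower bounds, a *$K$-point algorithm* is a deterministic one pass algorithm that holds at most $K$ input points between arrivals. It cannot recover a discarded point, and it reports only points that it holds at the end. It may know $n$, and its time and other memory are unlimited.

**Theorem 2.** *Every $K$-point algorithm has an input on which $m\|c(T)-c(S)\|^2/\mathrm{Var}(S)$ is at least*

*(a) $1+1/(4\sqrt{2K})$, if $m=1$ and $d\ge2K$;*

*(b) $1+L/(256mK)$, if $m\ge2$, $L$ is an integer with $1\le L\le1+\log_4K$, and $d\ge512m^2K+4KL$.*

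So both parts of Theorem 1 are optimal in high dimension: (a) for $m=1$, and (b), including its logarithm, for every fixed $m\ge2$. Taking $L=1$ shows that ratio 1 in one pass requires $\Omega(d/m^2)$ stored points. A second pass removes this obstacle.

**Theorem 3.** *If $n$ is known, a multiset of $m$ points of ratio 1 can be found deterministically in two passes, with $O(m)$ stored vectors and $O((n+m)d)$ time.*

## 2. Preliminaries and background

Inaba, Katoh and Imai [2] showed that $m$ independent uniform samples have ratio 1 in expectation. Reservoir sampling [3] achieves this in one pass, again only in expectation. How far an offline choice can improve on ratio 1 is studied in [4].

The closest deterministic streaming results that we know produce weighted subsets. Feldman, Ozer and Rus [5] find $O(1/\varepsilon)$ weighted points and maintain them on a stream with memory logarithmic in $n$; see also the survey [6]. Nasser, Jubran and Feldman [7] maintain the centroid exactly by Carathéodory's theorem, with $d+2$ stored points and $O(d^3)$ time per point. In Theorem 1 the output is unweighted, and the number of stored points depends on neither $n$ nor $d$.

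We borrow several standard devices: stratified sampling, conditional expectations as in [1], Carathéodory elimination as in [4,7], and geometrically decreasing buffer sizes as in [8].

For a weighted sequence $Q$, let $w(Q)$ be its total weight, and put
$$s(Q)=\sum w_x\,x,\qquad c(Q)=s(Q)/w(Q),\qquad I(Q,y)=\sum w_x\|x-y\|^2 .$$
If $w(Q)=1$, put $\mathrm{Var}(Q)=I(Q,c(Q))$, so that $I(Q,y)=\mathrm{Var}(Q)+\|c(Q)-y\|^2$. When a sequence is cut into pieces of prescribed weight, a point on a boundary has its weight split.

**Lemma 1.** *Given $Q$ of weight 1 and a point $y$, one can choose $m$ points $T$ of $Q$, in time $O((|Q|+m)d)$, with*
$$\|c(T)-y\|^2\le\|c(Q)-y\|^2+\mathrm{Var}(Q)/m .$$

**Proof.** Cut $Q$ into $m$ consecutive slices of weight $1/m$, with centroids $\nu_j$. Put $v_0=m(c(Q)-y)$. From slice $j$ choose the point $t_j$ that minimizes the norm of $v_j=v_{j-1}+t_j-\nu_j$. Averaging over the slice shows that $\|v_j\|^2-\|v_{j-1}\|^2$ is at most the variance of the slice. These variances sum to at most $m\mathrm{Var}(Q)$, and $v_m=m(c(T)-y)$. □

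For $Q=S$ and $y=c(S)$, one pass computes the $\nu_j$ and a second chooses the $t_j$. This proves Theorem 3.

**Lemma 2.** *There is a one pass procedure $\mathrm{Compress}(z,W)$ that cuts a weighted sequence $Q$ into blocks of weight $W$ (the last may be lighter) and keeps at most two weighted points per block. It uses $O(d)$ time per point and per block. At every moment, if $Q$ is the input so far, its output $Q'$ satisfies*
$$w(Q')=w(Q),\qquad I(Q',z)=I(Q,z),\qquad \|s(Q')-s(Q)\|^2\le4W\,I(Q,z).$$

**Proof.** Let $e$ be the sum of the errors $s(B')-s(B)$ over the completed blocks $B$, where $B'$ is what is kept of $B$. Whenever the current block has three kept points $x_1,x_2,x_3$, find $h\ne0$ in $\mathbb R^3$ with
$$\sum h_j=0,\qquad \sum h_j\|x_j-z\|^2=0 .$$
Choose its sign so that $\sum h_j\langle e,x_j\rangle\le0$. Move the three weights in direction $h$ until one vanishes, and discard that point.

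Each block retains its weight and its value of $I(\cdot,z)$. Its error $\delta$ satisfies $\langle e,\delta\rangle\le0$. Also, $\delta$ is the difference of the sums $\sum w_x(x-z)$ over $B'$ and $B$, and each has norm at most $\sqrt{W I(B,z)}$. Thus $\|e+\delta\|^2\le\|e\|^2+4W I(B,z)$. Sum over the blocks. □

## 3. Derandomization in one pass

Compress preserves the second moment about $z$, but we need it about the final centroid, which is unknown. We use the centroid of recent points as $z$. At query time we pay for the discrepancy by slightly lowering the weights of old points.

Round $K$ up to a power of two that exceeds a sufficiently large absolute constant. *Epoch* $i\ge0$ consists of positions $2^i,\dots,2^{i+1}-1$. Put $k_a=K/2^{\lfloor a/2\rfloor}$.

**Algorithm Stream-Centroid**

*Input:* A stream of points, each of weight 1.

*Output:* At any time, weighted summaries $Q_i$ of the recent epochs.

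*Notation:* $z_l$ is the centroid of epoch $l-1$. It and $c(S)$ are obtained from running sums.

For each epoch $l=0,1,2,\dots$:

1. When the epoch begins, consider each stored $Q_i$ and its age $a=l-i$.
   - If $2^a>K$, delete $Q_i$.
   - Otherwise, if $Q_i$ has more than $2k_a$ points, apply $\mathrm{Compress}(z_l,2^i/k_a)$ to it.
2. If $2^l\le K$, store the arriving points as $Q_l$. Otherwise form $Q_l$ by applying $\mathrm{Compress}(z_l,2^l/K)$ as they arrive.

*Time and space complexity:* The summaries contain at most $\sum_{a\le\log K}2k_a=O(K)$ points. Since $|Q_i|\le2^i$, Step 1 of epoch $l$ takes $O(2^ld)$ time. Step 2 takes $O(d)$ time per point. The total is $O(nd)$.

Suppose a query arrives after $n$ points. Divide all weights by $n$, and write $c=c(S)$ and $\sigma^2=\mathrm{Var}(S)$. Let $J=\lfloor\log n\rfloor$, let $P_i$ be the part of epoch $i$ that has been read, and put $f_i=2^i/n$. Then $w(P_i)=f_i$ for $i<J$, $w(P_J)\le f_J\le1$, and $\sum_{i\le J} f_i\le2$.

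Let $\Lambda\ge1$ be an absolute constant, fixed below. Call epoch $i\le J$ *live* if $f_i\ge2\Lambda/K$. The live epochs are $i_0,\dots,J$. There are at most $\log K$ of them, and all are still stored. Put
$$\eta_i=\frac{\Lambda}{Kf_i}\le\frac12\quad\text{for live }i,\qquad \eta_i=1\quad\text{otherwise.}$$
Multiply the weights of each live $Q_i$ by $1-\eta_i$. Let $Z$ be the resulting total weight, and divide by $Z$ to obtain a distribution $\pi$. We have
$$0\le 1-Z\le\Lambda(\log K+4)/K\le1/2 .$$

Let $q_i$ be the probability of $Q_i$ under $\pi$, and let $c_i=c(Q_i)$. With sums over live epochs, define
$$\bar x=c(\pi),\qquad \nu=\frac{\sum q_i^2c_i}{\sum q_i^2},\qquad B=\sum q_i^2\|c_i-\nu\|^2 .$$

**Lemma 3.** *For a suitable $\Lambda$,*

*(i) $\|\bar x-c\|^2=O(\sigma^2/K)$;*

*(ii) $\mathrm{Var}(\pi)\le(1+O(1/\sqrt K))\,\sigma^2$;*

*(iii) $\mathrm{Var}(\pi)\le(1+O((\log K)/K))\,\sigma^2+B/2$.*

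**Proof.** We write $\lesssim$ for an inequality up to an absolute constant that does not depend on $\Lambda$.

Fix any point $y$. Put $r_i^2=I(P_i,y)/f_i$ and $D_l=\|z_l-y\|$, with $D_0=0$ and $r_{-1}=0$. Then
$$\sum f_ir_i^2=I(S,y),\qquad D_l\le r_{l-1}.$$

Below, $i$ is live, $0\le a\le J-i$, and $l=i+a$. Consider the operation on epoch $i$ at age $a$, where age 0 turns $P_i$ into its first summary. The operation either does nothing, or is a compression with centre $z_l$ and block weight at most $2^{a/2}f_i/K$. Let $Q$ be its input, let $\delta_{i,a}$ be the change in $s(Q)$, and put
$$\rho_{i,a}^2=I(Q,y)/f_i,\qquad \beta_a=2^{a/4}/\sqrt K\le1 .$$

Minkowski's inequality gives $I(Q,z_l)\le f_i(\rho_{i,a}+D_l)^2$. By Lemma 2,
$$\|\delta_{i,a}\|\le2\beta_af_i(\rho_{i,a}+D_l).\tag{1}$$
The operation preserves $w(Q)$ and $I(Q,z_l)$. It therefore changes $I(Q,y)$ by
$$2\langle\delta_{i,a},z_l-y\rangle\le4\beta_af_i(\rho_{i,a}+D_l)D_l.\tag{2}$$
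In particular $\rho_{i,a+1}\le\rho_{i,a}+2\sqrt{\beta_a}\,D_l$. Since $\rho_{i,0}=r_i$, every $\rho_{i,a}$ is at most
$$R_i=r_i+2\sum_a\sqrt{\beta_a}\,D_{i+a}.$$

We have $\sum_{a\le\log K}\sqrt{\beta_a}\lesssim1$, so Cauchy–Schwarz gives $R_i^2\lesssim r_i^2+\sum_a\sqrt{\beta_a}D_{i+a}^2$. Using $D_l\le r_{l-1}$ and $f_i\le f_l=2f_{l-1}$, we obtain
$$\sum_{i\ \rm live}f_i(R_i^2+D_i^2)\lesssim I(S,y),\qquad \sum_{i\ \rm live}(R_i^2+D_i^2)\lesssim\sum_{i\ge i_0-1}r_i^2.\tag{3}$$
Summing (2) and applying the factors $1-\eta_i\in[0,1]$ gives
$$Z\,I(\pi,y)\le I(S,y)-\sum_{i=0}^J\eta_if_ir_i^2+\Delta(y),\tag{4}$$
where
$$\Delta(y)=4\sum_{i,a}\beta_af_i(R_i+D_l)D_l .$$
We shall use two forms of the coefficient:
$$\beta_af_i=\frac{2^{-a/4}\sqrt{f_if_l}}{\sqrt K}=\frac{2^{-3a/4}f_l}{\sqrt K}.\tag{5}$$

*Part (i).* Take $y=c$, and let $e_i=s(Q_i)-s(P_i)$. Sum (1), using the first form in (5) for $R_i$ and the second for $D_l$. Cauchy–Schwarz for each fixed $a$, together with (3) and $\sum f_l\le2$, gives
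$$\sum_{i\ \rm live}\|e_i\|\lesssim\sigma/\sqrt K.\tag{6}$$
Since $\sum_{x\in S}w_x(x-c)=0$,
$$Z(\bar x-c)=\sum_{i\ \rm live}(1-\eta_i)e_i-\sum_{i=0}^J\eta_i\sum_{x\in P_i}w_x(x-c).$$
By Cauchy–Schwarz, the last double sum has squared norm at most $\sigma^2\sum\eta_i^2f_i$. In $\sum\eta_i^2f_i$, the live epochs contribute at most $\Lambda/K$ and the others at most $4\Lambda/K$. This proves (i).

*Part (ii).* Again take $y=c$. By (5) and (3),
$$\Delta(c)\lesssim K^{-1/2}\sum_{i,a}2^{-a/4}(f_iR_i^2+f_lD_l^2)\lesssim\sigma^2/\sqrt K .$$
Now use (4), the bound on $1-Z$, and $\mathrm{Var}(\pi)\le I(\pi,c)$.

*Part (iii).* Take $y=\nu$. For every $\theta>0$,
$$\frac{4f_lD_l(R_i+D_l)}{\sqrt K}\le\theta f_l^2D_l^2+\frac{4(R_i+D_l)^2}{\theta K}.$$
By (5) and (3), there is a constant $C\ge1$, independent of $\theta$ and $\Lambda$, such that
$$\Delta(\nu)\le C\theta\sum_{l\ \rm live}f_l^2D_l^2+\frac{C}{\theta K}\sum_{i\ge i_0-1}r_i^2 .$$
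If $i=l-1$ is live, then $z_l=c_i-e_i/f_i$ and $q_i\ge f_i/2$. Hence
$$f_lD_l\le4q_i\|c_i-\nu\|+2\|e_i\|.$$
For $l=i_0\ge1$ we have $f_l<4\Lambda/K$, so $f_l^2D_l^2\le r_{i_0-1}^2/K$ once $K\ge16\Lambda^2$. With (6), this gives
$$\Delta(\nu)\le32C\theta B+\frac{C\theta+C/\theta}{K}\sum_{i\ge i_0-1}r_i^2+O(\sigma^2/K).$$

Choose $\theta=1/(256C)$ and $\Lambda=C\theta+C/\theta$. Every epoch $i\ge i_0-1$ has $\eta_if_i\ge\Lambda/K$, so the negative term in (4) cancels the middle term above. Thus
$$Z\bigl(\mathrm{Var}(\pi)+\|\bar x-\nu\|^2\bigr)\le\sigma^2+\|c-\nu\|^2+B/8+O(\sigma^2/K).\tag{7}$$

Since $\bar x-\nu=\sum q_i(c_i-\nu)$ has at most $\log K$ terms, $\|\bar x-\nu\|^2\le B\log K$. Expanding the square and using (i),
$$\|c-\nu\|^2\le\|\bar x-\nu\|^2+B/16+O(\sigma^2(\log K)/K).$$
Also $(1-Z)\|\bar x-\nu\|^2\le B/16$ for large $K$. Substituting in (7),
$$Z\,\mathrm{Var}(\pi)\le\bigl(1+O((\log K)/K)\bigr)\sigma^2+B/4 .$$
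Dividing by $Z$ proves (iii). □

The term $B/2$ in (iii) can be recovered as soon as two points are reported. We make it less likely that both come from the same epoch.

**Lemma 4.** *There is a random pair $(X,Y)$, with both marginals equal to $\pi$, such that $E\langle X-\bar x,Y-\bar x\rangle=-B$.*

**Proof.** Choose a pair of live epochs $(i,j)$ with probability
$$q_iq_j+\frac{q_i^2q_j^2}{\sum_hq_h^2}-q_i^2\,\mathbf 1[i=j].$$
These numbers are nonnegative and symmetric, and row $i$ sums to $q_i$. Draw $X$ from $Q_i$ and $Y$ from $Q_j$ independently, in proportion to weight. The expected inner product is
$$\Bigl(\sum q_i^2\Bigr)\|\nu-\bar x\|^2-\sum q_i^2\|c_i-\bar x\|^2=-B.\qquad\square$$

**Proof of Theorem 1.** For (a), apply Lemma 1 to $\pi$ with $y=c$, and use parts (i) and (ii) of Lemma 3.

For (b), form $T$ from $\lfloor m/2\rfloor$ independent pairs as in Lemma 4, adding one independent draw from $\pi$ if $m$ is odd. Since $2\lfloor m/2\rfloor\ge m/2$,
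$$E\|c(T)-c\|^2\le\|\bar x-c\|^2+\frac{\mathrm{Var}(\pi)-B/2}{m}\le\frac{\sigma^2}{m}\Bigl(1+O\Bigl(\frac{m+\log K}{K}\Bigr)\Bigr).$$
Fix the $m$ points one at a time, each time minimizing the conditional expectation. The conditional mean and second moment of $Y$ depend only on the epoch of $X$, and can all be precomputed in $O(Kd)$ time. Each of the $O(K)$ candidates is then evaluated in $O(d)$ time, for a total of $O(mKd)$. □

## 4. The lower bound

The stored points of a regular simplex all lean in a common direction. An adversary can move the rest of the stream the opposite way. For $m\ge2$ we show that the gains from doing this at successive doublings of the stream add up.

Let $V$ be the vertex set of a regular simplex, consisting of $N\ge2K$ unit vectors with sum zero. Distinct vertices have inner product $-1/(N-1)$. Put $\gamma=1/\sqrt{2K}$. We use two facts.

(F1) A sum of $k$ vertices, with repetitions allowed, has squared norm at least $k-k(k-1)/(N-1)$. Equality holds if they are distinct.

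(F2) For any set of at most $K$ vertices, there is a unit vector $u$ in the span of $V$ with $\langle u,v\rangle\ge\gamma$ for each of them. To see this, enlarge the set to exactly $K$ vertices and normalize its sum. The common inner product is $\sqrt{(N-K)/(K(N-1))}\ge\gamma$.

**Proof of Theorem 2(a).** Present the $N=2K$ vertices of $V$, and apply (F2) to those that the algorithm holds. Then present $K$ copies of each of the points $-u\pm\sqrt{1+\gamma}\,b$, where $b$ is a unit vector orthogonal to $V$.

The centroid is $-u/2$ and the variance is $5/4+\gamma/2$. Every point that can be reported has squared distance at least $5/4+\gamma$ from the centroid. The quotient is at least $1+\gamma/4$. □

**Proof of Theorem 2(b).** Put $N=2K+\lceil256m^2K/L\rceil$. Take simplices $V_1,\dots,V_{L+1}$ as above in mutually orthogonal subspaces. They need $(L+1)(N-1)\le512m^2K+4KL$ dimensions. For $1\le j\le L$ put
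$$t_j=2^{j-L-2}\le\frac14,\qquad F_j=\frac{t_j}{m},\qquad D_j=\frac{\gamma}{8t_j},\qquad \alpha_j^2=1-\sum_{h=j}^LD_h^2 .$$
Put also $F_0=0$ and $F_{L+1}=\alpha_{L+1}=1$. Since $\sum D_j^2\le4^L/(24K)\le1/6$, we have $1/2\le\alpha_j\le1$.

The stream has $n=2^{L+1}mN$ points, in $L+1$ phases. Phase $j$ is a fraction $F_j-F_{j-1}$ of the stream. It consists of equally many copies of each point $o_j+\alpha_jv$ with $v\in V_j$; the multiplicities are integers. We start with $o_1=0$. At the end of phase $j\le L$, apply (F2) to the vertices of that phase that the algorithm holds, obtaining $u_j$, and set
$$o_{j+1}=o_j-D_ju_j .$$

The $u_j$ are orthonormal and each simplex is centred. Hence
$$c(S)=-\sum_{j\le L}(1-F_j)D_ju_j,$$
$$\mathrm{Var}(S)=\sum_{j\le L}F_j(1-F_j)D_j^2+\Bigl(1-\sum_{j\le L}F_jD_j^2\Bigr)\le1 .$$

Suppose the output $T$ has $k_j$ points from phase $j$, whose vertices sum to $g_j$. Put $\kappa_j=k_1+\dots+k_j$. Then
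$$m(c(T)-c(S))=\sum_{j\le L}(\kappa_j-t_j)D_ju_j+\sum_{j\le L+1}\alpha_jg_j .$$
Note that $\sum k_j\alpha_j^2=m-\sum_{j\le L}\kappa_jD_j^2$. Also $\sum k_j(k_j-1)/(N-1)\le m^2/N$, since $m\le N$. By (F1) and orthogonality,
$$m^2\|c(T)-c(S)\|^2\ge m-\frac{m^2}{N}+\sum_{j\le L}\bigl[(\kappa_j-t_j)^2-\kappa_j\bigr]D_j^2+\sum_{j\le L}G_j,\tag{8}$$
where $G_j=2(\kappa_j-t_j)D_j\alpha_j\langle u_j,g_j\rangle$.

If $k_j=0$, then $G_j=0$. Otherwise the reported points of phase $j$ were held when that phase ended, so $\langle u_j,g_j\rangle\ge\gamma$ and
$$G_j\ge2\cdot\frac34\cdot\frac{\gamma}{8t_j}\cdot\frac12\cdot\gamma=\frac{3\gamma^2}{32t_j}.$$

The bracket in (8) equals $t_j^2+\kappa_j(\kappa_j-1-2t_j)$. It is at least $t_j^2$ unless $\kappa_j=1$, when it equals $t_j^2-2t_j$. If some $\kappa_j$ with $j\le L$ equals 1, let $i\le L$ be the first phase represented in $T$. The total shortfall is at most
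$$\sum_{j=i}^L2t_jD_j^2\le\frac{\gamma^2}{16t_i}\le G_i .$$
In all cases, therefore, the right side of (8) is at least
$$m-\frac{m^2}N+\sum_{j\le L}t_j^2D_j^2=m-\frac{m^2}N+\frac L{128K}\ge m+\frac{L}{256K}.$$
Since $\mathrm{Var}(S)\le1$, the theorem follows. □

## 5. Applications and remarks

The guarantee of Theorem 1 holds for every stream and at every time. It therefore remains valid when later points are chosen with full knowledge of the algorithm's memory. The algorithm can replace a random reservoir wherever the reservoir is used only to approximate the centroid of its stream.

Applying the procedure of [7] to the lifted points $(x,\|x\|^2)$ maintains $d+2$ weighted points with the exact centroid and variance. Lemma 1 then gives ratio 1. Together with Theorem 2, this shows that for fixed $m$, ratio 1 takes $\Theta(d)$ stored points in one pass. With two passes and known $n$, it takes $O(m)$ stored vectors.

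We have not determined the joint dependence on $m$ and $K$. For $2\le m\le K$ and large $d$, the optimal excess over ratio 1 lies between $\Omega((\log K)/(mK))$ and $O((m+\log K)/K)$. These bounds agree up to constants only when $m$ is bounded.
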